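\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}{\textsc{BinVal}}
\newcommand{\DBV}{\textsc{DynBV}}
\newcommand{\LO}{\textsc{LeadingOnes}}

\title{Crossover Ascent and Border Load: The Standard Compact Genetic Algorithm Needs Quadratic Time on Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compact genetic algorithm (cGA) optimizes a function of $n$ bits by moving a vector of bit frequencies in steps of size $1/K$. In its standard form, the frequencies are confined to $[1/n,1-1/n]$ so that early mistakes can be repaired. Its worst-case runtime on linear functions has remained open. In this paper, we view a round of the cGA as a crossover followed by selection, and compare the resulting ascent with the loss caused by the borders. We show that the standard cGA needs $e^{\Omega(n)}$ rounds on the linear function \BV{}, and also on \LO{}, for every $K\le\kappa n$, where $\kappa>0$ is a constant. For $K\ge C_0n$, it optimizes every linear function, and every time-varying monotone function, in $O(nK)$ expected rounds. Its worst-case runtime on linear functions with the best step size is therefore $\Theta(n^2)$. On Dynamic \BV{}, we prove a lower bound of $\Omega(n^2/(\log n\log\log n))$ for every $K$. This disproves the conjecture of Florescu, Kaufmann, Lengler and Schaller that $O(n\log n)$ rounds suffice with the standard borders.
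\end{abstract}

\section{Introduction}

Maximizing an unknown linear function of $n$ bits is a basic test for an evolutionary method. Each site has a preferred value, but the weights may be so uneven that the signal at one site hides the signal at all others. For the mutation-based $(1+1)$-EA, uneven weights do little harm: it solves every linear function in $O(n\log n)$ expected evaluations \cite{djw}.

The compact genetic algorithm (cGA) \cite{hlg} is a minimal model of evolution by recombination. It represents a population by one frequency per site. In each round it samples two sequences and moves the frequencies by $1/K$ towards the better one. The standard version keeps all frequencies between the borders $1/n$ and $1-1/n$, so that a value lost by chance can return \cite{kw}.

The theory of the cGA on linear functions is far less complete. The classical bounds concern the algorithm without borders, and guarantee success only for steps so small that no value is lost \cite{droste,witt}. With borders, large steps become an option, and one may hope that making mistakes and repairing them is faster than avoiding them.

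Florescu et al.\ \cite{fkls} examined this hope on Dynamic \BV{}, a linear function whose weights are reshuffled in every round. They proved a quasi-linear runtime after moving the borders to $1/(n\log^7n)$. They conjectured that the optimal runtime is $O(n\log n)$ and that the standard borders attain it, and they proposed $K=C\log n$ as the optimal setting.

In this paper, we determine the worst-case runtime of the standard cGA on linear functions, and we disprove this conjecture. We start from the ascent property of crossover-then-selection, which Yuan et al.\ \cite{yuan} used to bound regret in directed evolution. Counted in frequency steps, the ascent is at least one per round, and on \BV{} it is exactly one. Near the optimum, the borders take away about one step per round. A close comparison of the two quantities shows that large steps fail on both the static and the dynamic function. Once $K$ is a large multiple of $n$, the same ascent property gives a matching upper bound for all weights.

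\section{Related work}

This work draws on the analysis of recombination and on the runtime theory of the cGA.

\paragraph{Recombination and selection.}
Yuan et al.\ \cite{yuan} write a crossover child as the midpoint of its parents plus a Rademacher vector. Selection then gains the absolute value of a Rademacher sum, which they bound by Khintchine's inequality. Together with a floor on diversity, this gives a contraction for arbitrary weights that may change between rounds. We use their representation, and our upper bound follows their plan of combining ascent with a diversity floor. The principle that too much undirected variation defeats selection is familiar from error thresholds for non-elitist populations \cite{lehre}.

\paragraph{Compact genetic algorithm.}
For the cGA without borders and $K\ge n^{1+\varepsilon}$, Droste \cite{droste} proved an $O(nK)$ bound on linear functions and an $\Omega(nK)$ bound on \BV{}. Witt \cite{witt} obtained $\Theta(nK)$ on \BV{} for polynomial $K=\Omega(n\log n)$, and a quadratic lower bound when there are no borders to restore a lost value. With borders, the equal-weight case has been studied in detail \cite{sw,lsw}. On \LO{}, a near-quadratic upper bound is known when $K$ exceeds $n$ by a polylogarithmic factor \cite{cdk}.

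Dynamic \BV{} was introduced in \cite{lm}. The closest work to ours is \cite{fkls}. Besides the result mentioned above, it proves a lower bound of $\Omega(K\min\{K,n\})$ for polynomial $K$, and an upper bound of $O(nK)$ for polynomial $K\ge Cn\log n$ with reduced borders. Two of our tools have precedents. Lengler et al.\ \cite{lsw} bound the diversity generated by sites that leave the borders, and Doerr \cite{doerr} uses an exponential potential to prove a lower bound for the cGA.

\paragraph{Remark.}
The diversity floor of \cite{yuan} comes from directed mutation, which does not decrease expected fitness. The borders of the cGA also act on sites that are already correct. Our lower bounds come from this difference.

\section{Frequency model for sequence optimization}

\subsection{Process overview}

The state is a vector $p\in[1/n,1-1/n]^n$. A sample from $p$ is a sequence in $\{0,1\}^n$ with independent entries, where entry $i$ equals $1$ with probability $p_i$. In round $t$ an objective $f_t$ is fixed, two samples are compared under $f_t$, and $p$ is updated. Section \ref{sec:alg} gives the details.

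\subsection{Objectives}

\begin{definition}[Linear and Monotone Objectives]
A function $f:\{0,1\}^n\to\mathbb R$ is \emph{monotone} if changing a $0$ to a $1$ always strictly increases it. It is \emph{linear} if $f(X)=\langle\theta,X\rangle$ with all $\theta_i\ne0$.
\end{definition}

The algorithm treats the two values of a site symmetrically. We therefore assume $\theta_i>0$, so that linear functions are monotone.

\begin{definition}[Benchmarks]
\BV{} is the linear function with $\theta_i=2^{n-i}$. Dynamic \BV{} (\DBV{}) permutes these weights uniformly and independently in each round. \LO{} is the length of the longest all-ones prefix.
\end{definition}

\subsection{Runtime problem formulation}

\begin{definition}[Runtime]
The runtime $T$ is the first round in which one of the two samples is the all-ones sequence.
\end{definition}

We ask for the order of $\inf_K\sup_f\E[T]$, where $f$ ranges over linear functions, and for the order of $\inf_K\E[T]$ on \DBV{}. The parameter $K$ may be any real number that is at least $1$.

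\section{The cGA as crossover-then-selection}\label{sec:alg}

\subsection{Selection between two siblings}

Let $X,Y$ be independent samples from $p$, and let $D=\{i:X_i\ne Y_i\}$. The sites belong to $D$ independently, with probabilities
\[
d_i=2p_i(1-p_i).
\]
We call $V=\sum_id_i$ the \emph{diversity}. Given $D$ and the common values outside $D$, the signs $e_i=X_i-Y_i$ for $i\in D$ are independent Rademacher variables. Thus $X$ is a uniform crossover child of $X\wedge Y$ and $X\vee Y$, and $Y$ is its complementary sibling. For linear $f$, the better sibling is the one that reaches the average of these two parents. Apart from ties, this is the selection rule of \cite{yuan}.

For $i\in D$, let $\xi_i\in\{\pm1\}$ be the winner's value minus the loser's value at site $i$. Then $\xi=\pm e$. Write $\beta_i=\E[\xi_i\mid i\in D]$.

\subsection{Full algorithm}

\begin{algorithm}[h]
\caption{Standard compact genetic algorithm}
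\begin{algorithmic}[1]
\STATE \textbf{Inputs:} length $n$, parameter $K\ge1$
\STATE \textbf{Initialization:} $p\leftarrow(1/2,\dots,1/2)$
\FOR{$t=1,2,\dots$}
\STATE \textbf{Sampling:} draw $X,Y$ independently from $p$.
\STATE \textbf{Selection:} if $f_t(X)<f_t(Y)$, exchange $X$ and $Y$.
\STATE \textbf{Update:} $p\leftarrow p+(X-Y)/K$.
\STATE \textbf{Borders:} clip each $p_i$ to $[1/n,1-1/n]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}

We first measure the ascent of one round, and then state the runtime bounds. Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Ascent in one round}

\begin{theorem}[Unweighted Ascent Property]\label{thm:ascent}
Let $f$ be monotone. Condition on a nonempty $D$ and on the values outside $D$, and let $a_i=\E[\xi_i]$ for $i\in D$. Then $a_i\ge0$ and $\sum_{i\in D}a_i\ge1$. For \BV{} and \DBV{} the sum equals $1$.
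\end{theorem}

\paragraph{Proof sketch.}
For linear $f$, the representation of \cite{yuan} gives $\sum_i\theta_ia_i=\E|\sum_{i\in D}\theta_ie_i|\ge\max_{i\in D}\theta_i$, and we divide by the largest weight. For monotone $f$, the statement is the Poincar\'e inequality on the cube. A related observation appears in \cite{fkls}. See Appendix \ref{app:ascent}. \hfill$\blacksquare$

\paragraph{Remark on border load.}
The following heuristic guides the proofs. A site at the upper border lies in $D$ with probability about $2/n$, and it can only fall. Without selection, $n$ such sites lose about one step per round. An ascent of one step could just pay for this load. But ascent spent on a border site is worth only half as much, because an upward step is clipped. On \DBV{} this leaves a deficit of about $1/V$. On \BV{} the leading sites attract selection even when they are at the border, and the deficit is a constant.

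\subsection{Runtime bounds}

\begin{theorem}[Static Objectives]\label{thm:bv}
There is a constant $\kappa>0$ such that, for $1\le K\le\kappa n$, the runtime on \BV{} and on \LO{} satisfies $\PP(T\le e^{cn})\le e^{-cn}$.
\end{theorem}

\begin{theorem}[Dynamic Objective]\label{thm:dbv}
On \DBV{}, $\PP(T\le t)\le Ct^2e^{-cw}$ for all $t\ge1$, where
\[
w=\begin{cases}n/K^2,&1\le K\le n^{2/5},\\[2pt]
\min\Big\{\sqrt K,\ \dfrac{n}{K\ln(n/K)}\Big\},&n^{2/5}<K\le n/10.\end{cases}
\]
\end{theorem}

\begin{theorem}[Small Steps]\label{thm:large}
\textup{(a)} For every $K\ge1$ and each of the three benchmarks,
\[
\PP\big(T\le\min\{nK/60,\,e^{n/40}\}\big)\le2e^{-n/40}.
\]
\textup{(b)} There is a constant $C_0$ such that $\E[T]=O(nK)$ for all $K\ge C_0n$ and every sequence of monotone objectives. Each $f_t$ may depend on the rounds before $t$.
\end{theorem}

\begin{corollary}\label{cor}
For the standard cGA,
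\[
\inf_{K\ge1}\ \sup_{f\text{ linear}}\E[T]=\Theta(n^2).
\]
On \DBV{}, every choice of $K$ gives $T=\Omega(n^2/(\log n\log\log n))$ with probability $1-o(1)$, and $K=C_0n$ gives $\E[T]=O(n^2)$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:large}(b). For \BV{}, use Theorem \ref{thm:bv} if $K\le\kappa n$ and Theorem \ref{thm:large}(a) otherwise. For \DBV{}, let $c'$ be a small constant. If $K\le c'n/(\ln n\ln\ln n)$, then $w\ge(\ln n)/(2c')$, so $\PP(T\le n^2)=o(1)$ by Theorem \ref{thm:dbv}. Otherwise use Theorem \ref{thm:large}(a).
\end{proof}

\paragraph{Remark on the bounds.}
Corollary \ref{cor} disproves the conjecture of \cite{fkls}. At the proposed setting $K=\Theta(\log n)$, the runtime on \DBV{} is $\exp(\Omega(n/\log^2n))$ with high probability. Theorem \ref{thm:bv} also shows that the assumption on $K$ in \cite{cdk} is necessary up to logarithmic factors. Two gaps remain. Our bounds for \DBV{} differ by a factor $\log n\log\log n$, and we do not locate the transition for \BV{} between $\kappa n$ and $C_0n$.

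\subsection{Proof sketch}

\textbf{Step 1: Measuring the load.} We construct a one-site potential that is convex near the upper border. Without selection, it grows by at least about $1/n$ per round at every site near that border. The load is therefore visible even when sites have left the border.

\textbf{Step 2: Static objectives.} We weight site $i$ by about $e^{-(n-i)/n}$. Ascent minus load then telescopes to about $2/e-1<0$, which handles $K\le\sqrt n$. For larger $K$, we split the leading sites into blocks. The diversity of each block shields the next one from selection, which lets it build up more diversity. The last tenth of the sequence receives almost no selection.

\textbf{Step 3: Dynamic objective.} Ascent and load cancel to first order, leaving a deficit of order $1/V$. We keep all errors below this order, including those from taking exponential moments.

\textbf{Step 4: Upper bound.} For $K\ge C_0n$, we flatten the potential near the upper border, which makes the load a small constant. Theorem \ref{thm:ascent} then gives constant progress when $V$ is large. When $V$ is bounded, the diversity floor gives a contraction in relative entropy. \hfill$\blacksquare$

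\appendix

\section{Proof of Theorem \ref{thm:bv}}\label{app:bv}

\subsection{Notations}

The algorithm keeps running after time $T$. One-round expectations are conditional on the past. For a function $Z$ of the state, $Z'$ is its value after the round, and $\Delta Z=Z'-Z$. We write $y_+=\max\{y,0\}$ and set
\[
b=\tfrac1n\big(1-\tfrac1n\big),\qquad L=\big(1-\tfrac2n\big)K,\qquad x_i=K\big(1-\tfrac1n-p_i\big),\qquad r_i=\min\{x_i,L-x_i\}.
\]
The \emph{depth} $x_i\in[0,L]$ is the distance from the upper border, counted in steps. For $i\in D$ it moves to $x_i-\xi_i$, clipped to $[0,L]$. Since $\min\{p_i,1-p_i\}=1/n+r_i/K$,
\begin{equation}\label{eq:d}
d_i\ge2b,\qquad \frac1n+\frac{r_i}K\le d_i\le2\Big(\frac1n+\frac{r_i}K\Big).
\end{equation}

To handle partial steps at the lower border, let $\hat x_i=x_i$ if $x_i<L$, and $\hat x_i=L+1$ if $x_i=L$. For $i\in D$,
\begin{equation}\label{eq:move}
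\hat x_i'\ge(x_i-\xi_i)_+\ \text{ if }x_i<L,\qquad \hat x_i'\ge(L-1)_+\ \text{ if }x_i=L.
\end{equation}
In the second case $d_i=2b$. In both cases,
\begin{equation}\label{eq:p}
\hat x_i\le2K,\qquad p_i\le1-\hat x_i/(3K).
\end{equation}

All our lower bounds rest on the fact that a round samples the optimum with probability at most $2\prod_ip_i$.

\begin{lemma}\label{lem:test}
Let $Z$ be a function of the state with $Z\ge\prod_ip_i$. Suppose that $Z\le\zeta$ initially and that $\E[Z']\le Z+\zeta$ in every state. Then $\PP(T\le t)\le2t^2\zeta$.
\end{lemma}

\begin{proof}
At the start of each of the first $t$ rounds, $\E[Z]\le t\zeta$. Take a union bound.
\end{proof}

\subsection{Structure of a round}\label{sec:round}

On \BV{} and \LO{}, let $\tau=\min D$, with $\tau=\infty$ if $D$ is empty. The winner is determined by the sampled values at the sites up to $\tau$. Indeed, the sample with a $1$ at site $\tau$ wins, except that on \LO{} an earlier common $0$ causes a tie, which the first sample wins. Given those values, the sites $l>\tau$ are independent. Each lies in $D$ with probability $d_l$, and then has a uniform sign $\xi_l$.

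Let $q_i=\prod_{l<i}(1-d_l)$. Then
\[
\PP(\tau=i)=d_iq_i,\qquad\PP(\tau<i)=1-q_i,\qquad0\le\beta_i\le q_i.
\]
For $a\in(0,1)$ we have $d_iq_i-a(1+q_i)=(1-a)(1+q_i)-(1+q_{i+1})$. Telescoping gives, for $0\le n_1<n_2\le n$,
\begin{equation}\label{eq:tel}
\sum_{i=n_1+1}^{n_2}(1-a)^{n_2-i}\big[d_iq_i-a(1+q_i)\big]\le(1-a)^{n_2-n_1}(1+q_{n_1+1})-1.
\end{equation}

On \DBV{}, let $\tau$ be the site of $D$ with the largest current weight. Given a nonempty $D$, it is uniform on $D$. Given $D$ and $\tau$, the signs $\xi_l=e_le_\tau$ for $l\in D\setminus\{\tau\}$ are independent and uniform.

\subsection{A potential for the border load}

Let $K\le n/10$ and $J\in\{0\}\cup[2,L/2]$. Define
\[
\varphi(x)=\int_0^{x_+}\Big[1+\frac{20K}n\ln\big(1+\min\{y,J,(L-y)_+\}\big)\Big]dy,\qquad S=1+\frac{20K}n\ln(1+J).
\]
On $(0,\infty)$ the slope of $\varphi$ lies in $[1,S]$. Call site $i$ \emph{shallow} if $x_i\le\max\{1/2,J-1\}$, and \emph{deep} otherwise. Put
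\[
m_i=b/d_i\ \text{ for shallow sites},\qquad m_i=-50b/d_i\ \text{ for deep sites}.
\]
Thus $-25\le m_i\le1/2$ and $\sum_id_i|m_i|\le50$. Finally, let $J^*=L/2$ if $L\ge4$, and $J^*=0$ otherwise.

\begin{lemma}[Border Load]\label{lem:load}
\textup{(a)} In every state there are numbers $0\le\alpha_i\le\min\{S,S-m_i\}$ such that
\[
\Delta\varphi(\hat x_i)\ge m_i-\alpha_i\xi_i\qquad\text{whenever }i\in D.
\]
If $x_i=L$, then $\Delta\varphi(\hat x_i)\ge-4$.

\textup{(b)} If $J=J^*$, then $\varphi(\hat x_i)\ge SK/128$ for every deep site, and for every site in the initial state.
\end{lemma}

\begin{proof}
See Appendix \ref{app:load}.
\end{proof}

\subsection{A product over a suffix}

Take $J=J^*$, $\varepsilon=10^{-6}$, $\lambda=\varepsilon/K$ and $\tilde b=b/S$. Let $I=\{n_1+1,\dots,n\}$ have size $s\ge n/10$. Write $q=q_{n_1+1}$, and let $\ell$ be the number of deep sites in $I$. Define
\[
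g_i=(1-\tilde b)^{n-i}\in[1/3,1],\qquad F_i=1-\lambda g_i\varphi(\hat x_i)/S,\qquad M=\prod_{i\in I}F_i.
\]
By \eqref{eq:p}, $F_i\in[1-2\varepsilon,1]$ and $M\ge\prod_ip_i$. By Lemma \ref{lem:load}(b),
\begin{equation}\label{eq:small}
M\le e^{-cn}\quad\text{initially, and whenever }\ell>s/1000.
\end{equation}

\begin{lemma}\label{lem:product}
Let $\mathcal G$ be generated by the sampled values at the sites up to $\max\{\tau,n_1\}$. There is a $\mathcal G$-measurable $\Gamma$ with $\E[M'/M\mid\mathcal G]\le e^{\lambda\Gamma}$, $|\Gamma|\le102$ and
\[
\E[\Gamma]\le(1-\tilde b)^s(1+q)-1+102\,\tilde b\ell+204\,\varepsilon(q+\tilde bs).
\]
\end{lemma}

\begin{proof}
Sites before $\tau$ do not move. By Lemma \ref{lem:load}(a), $\varphi(\hat x_\tau)$ decreases by at most $S-2m_\tau$. Given $\mathcal G$, the sites $l\in I$ after $\tau$ are independent and satisfy $\E[\Delta\varphi(\hat x_l)\mid\mathcal G]\ge d_lm_l$. Using $1+y\le e^y$, we may take
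\[
\Gamma=\one\{\tau\in I\}\frac{g_\tau}{F_\tau}\Big(1-\frac{2m_\tau}S\Big)-\sum_{l\in I,\ l>\tau}\frac{g_l}{F_l}\cdot\frac{d_lm_l}S.
\]
Let $\Gamma_0$ be the same expression with every $F_i$ replaced by $1$. The absolute values of its terms sum to at most $51\cdot\one\{\tau\in I\}+50\tilde bs\le101$. Since $1\le1/F_i\le1+4\varepsilon$ and $\PP(\tau\in I)\le q$, we get $|\Gamma|\le102$ and $\E[\Gamma-\Gamma_0]\le204\varepsilon(q+\tilde bs)$. Finally,
\[
\E[\Gamma_0]=\sum_{i\in I}g_i\Big[d_iq_i-(1+q_i)\frac{d_im_i}S\Big]\le\sum_{i\in I}g_i\big[d_iq_i-\tilde b(1+q_i)\big]+102\,\tilde b\ell,
\]
and \eqref{eq:tel} applies.
\end{proof}

\subsection{The case $K\le\sqrt n$}

Take $n_1=0$, so that $s=n$ and $q=1$. Here $S=1+o(1)$, and hence $(1-\tilde b)^n=1/e+o(1)$. If $\ell\le n/1000$, Lemma \ref{lem:product} gives $\E[\Gamma]\le-0.15$. Therefore
\[
\E[M']\le M\big(1+\lambda\E[\Gamma]+102^2\lambda^2\big)\le M.
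\]
Otherwise $\E[M']\le e^{102\lambda}M\le e^{-cn}$ by \eqref{eq:small}. Lemma \ref{lem:test} with $Z=M$ proves the theorem in this case.

\subsection{The case $\sqrt n<K\le\kappa n$}

The next lemma charges the selection that reaches the suffix to a bounded function of the prefix.

\begin{lemma}[Shielding]\label{lem:shield}
There is a constant $\kappa\in(0,1/10]$ with the following property. For $\sqrt n<K\le\kappa n$, there are $n_1\le0.9n$ and a function $W$ of $x_1,\dots,x_{n_1}$ such that, in every state,
\[
0\le W\le K\sqrt{\ln n},\qquad\E[(\Delta W)^2]\le\ln n,\qquad\E[\Delta W]\ge q_{n_1+1}-\frac2{\ln^2n}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:shield}.
\end{proof}

Use this $n_1$ to define $M$, and let
\[
Z=M\exp\big(2\lambda(K\sqrt{\ln n}-W)\big).
\]
Then $M\le Z\le n^{o(1)}M$. Suppose that $\ell\le s/1000$. Since $(1-\tilde b)^s\le1-\tilde bs/2$, Lemma \ref{lem:product} gives $\E[\Gamma]\le2q-\tilde bs/4$. The variable $W'$ is $\mathcal G$-measurable, and $|\lambda\Gamma-2\lambda\Delta W|\le1+\sqrt{\ln n}$. From $e^y\le1+y+y^2e^{|y|}$ we obtain
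\[
\frac{\E[Z']}Z\le\E\big[e^{\lambda\Gamma-2\lambda\Delta W}\big]\le1+\lambda\Big(-\frac{\tilde bs}4+\frac4{\ln^2n}+\lambda n^{o(1)}\Big)\le1.
\]
The last step uses $\tilde bs\ge c/\ln n$ and $\lambda\le n^{-1/2}$. If $\ell>s/1000$, then $\E[Z']\le n^{o(1)}M\le e^{-cn}$ by \eqref{eq:small}. Also $Z\le e^{-cn}$ initially. Lemma \ref{lem:test} completes the proof of Theorem \ref{thm:bv}. \qed

\section{Proof of Theorem \ref{thm:dbv}}

\subsection{One round}

Let $\gamma>0$ be a sufficiently small constant. Below we choose $J$, a number $\eta_0\in[0,\gamma/(2K^2)]$ and a number $0<\lambda\le\min\{1/100,1/(6K)\}$. Put
\[
\chi(x)=\varphi(x)+2\eta_0x_+^2,\qquad\Phi=\sum_i\chi(\hat x_i),\qquad Z=e^{-\lambda\Phi},\qquad\delta=S-1+6K\eta_0.
\]
Our choices will satisfy $\delta\le1$. Then $x_i\le\chi(\hat x_i)\le2\hat x_i$, and \eqref{eq:p} gives $Z\ge\prod_ip_i$. Let $\ell$ be the total number of deep sites.

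For $0\le x<L$, the increment $(x-\xi)_+^2-x^2$ has the form $A-B\xi$, with $A\ge1/2$ and $0\le B\le2x+1\le3K$. At the lower border, $\chi$ decreases by at most $5$, while $m_i=-25$. So Lemma \ref{lem:load}(a) yields numbers $0\le\alpha_i\le\min\{2,1+\delta-m_i\}$ with
\[
\Delta\chi(\hat x_i)\ge m_i+\eta_0-\alpha_i\xi_i\qquad(i\in D).
\]
Average over the signs at the sites other than $\tau$, using $\cosh(\lambda\alpha_l)\le e^{2\lambda^2}$. For any $\eta\ge2\lambda-\eta_0$ this gives
\[
\E[Z'/Z\mid D,\tau]\le e^{\lambda\Gamma},\qquad\Gamma=1+\delta-m_\tau-\sum_{l\in D}m_l+\eta|D|,
\]
where $m_\tau=0$ if $D$ is empty.

\begin{lemma}\label{lem:dyn}
Let $\eta\ge2\lambda-\eta_0$ and $|\eta|\le1$. The following hold with a constant $C$ that does not depend on $\gamma$.

\textup{(a)} If $\eta\ge0$, then $\E[Z']\le CZe^{2\lambda\eta V}$.

\textup{(b)} If $|\eta|V\le1$ and $\ell\le n/3$, then
\[
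\frac{\E[Z']}Z\le1+\lambda\Big[\delta+\eta V+\frac{1+101\ell}n-\frac1{2(1+V)}+C\lambda\Big].
\]
\end{lemma}

\begin{proof}
We have $|\Gamma|\le27+\sum_{l\in D}(|m_l|+|\eta|)$, and each summand is at most $26$. The sites enter $D$ independently, and $e^y-1\le2y$ on $[0,1]$. Hence, for $0\le u\le1/26$,
\[
\E[e^{u|\Gamma|}]\le\exp\big(27u+2u(50+|\eta|V)\big).
\]
Taking $u=\lambda$ proves (a). In (b), taking $u=1/26$ gives $\E[\Gamma^2e^{\lambda|\Gamma|}]\le C$, so $\E[e^{\lambda\Gamma}]\le1+\lambda\E[\Gamma]+C\lambda^2$.

It remains to bound $\E[\Gamma]$. First, $\E[\sum_{l\in D}m_l]=nb-51\ell b$. Second, $\tau$ is uniform on $D$, so Jensen's inequality gives
\[
\E[m_\tau]=\sum_ld_lm_l\,\E\Big[\frac1{1+|D\setminus\{l\}|}\Big]\ge\frac{(n-\ell)b}{1+V}-50\ell b.
\]
Now use $nb=1-1/n$ and $(n-\ell)b\ge1/2$.
\end{proof}

\subsection{The case $K\le n^{2/5}$}

Take $J=J^*$, $\eta_0=\gamma/(2K^2)$, $\lambda=\gamma/(8K^2)$ and $v=K/\sqrt\gamma$. Then $\delta\le4\gamma/K$ for large $n$, and $2\lambda-\eta_0=-1/(4v^2)$.

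Suppose that $\ell\le\gamma n/K$, and choose $\eta=-\min\{1,v/V\}/(4v^2)$. If $V\le v$, then $1/(2(1+V))\ge1/(4v)$. If $V>v$, then $\eta V=-1/(4v)$. In either case the bracket in Lemma \ref{lem:dyn}(b) is at most
\[
\frac{C\gamma}K-\frac{\sqrt\gamma}{4K}\le0.
\]
So $\E[Z']\le Z$.

If $\ell>\gamma n/K$, and also in the initial state, Lemma \ref{lem:load}(b) gives $\Phi\ge\gamma n/128$. Then $Z\le e^{-cn/K^2}$, and Lemma \ref{lem:dyn}(a) with $\eta=0$ gives $\E[Z']\le Ce^{-cn/K^2}$. Lemma \ref{lem:test} finishes this case.

\subsection{The case $n^{2/5}<K\le n/10$}

Let $v=\gamma w$. We may assume $v\ge2$, since otherwise the claim holds by enlarging $C$. Take $J=v$, $\eta_0=0$, $\lambda=1/(6K)$ and $\eta=2\lambda$. The definition of $w$ gives
\[
J\le\frac L2,\qquad\delta\le\frac{20K}n\ln\frac nK\le\frac{20\gamma}v,\qquad\frac Kn\le\frac\gamma v,\qquad\frac vK\le\frac{\gamma^2}v.
\]
By \eqref{eq:d}, $V\le2+2\Phi/K$.

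Suppose that $\Phi\le Kv$. Then $V\le3v$. Every deep site has depth greater than $v/2$, so $\ell\le2K$. The bracket in Lemma \ref{lem:dyn}(b) is at most $C\gamma/v-1/(8v)\le0$, and $\E[Z']\le Z$.

If $\Phi>Kv$, Lemma \ref{lem:dyn}(a) gives
\[
\E[Z']\le Ce^{-\lambda\Phi+4\lambda^2V}\le Ce^{-\lambda\Phi/2}\le Ce^{-v/12}.
\]
Initially $\Phi\ge nL/2>Kv$, so $Z\le e^{-v/6}$. Lemma \ref{lem:test} completes the proof. \qed

\section{Proof of Theorem \ref{thm:large}}

\subsection{Lower bound}

Let $M=\prod_i(1-\hat x_i/(4K))$. By \eqref{eq:p}, each factor lies in $[1/2,1]$, and $M\ge\prod_ip_i$. By \eqref{eq:move}, one round multiplies a factor by at most $1+1/K$. If the site is not at the lower border and its sign is uniform, the factor does not increase in expectation.

Let $B$ be the number of sites of $D$ at the lower border. Section \ref{sec:round} gives
\[
\E[M'/M]\le\E\big[(1+1/K)^{1+B}\big]\le e^{3/K}.
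\]
Initially $M\le e^{-n/10}$. Hence $\PP(T\le t)\le2te^{3t/K-n/10}$, which proves (a).

\subsection{Ascent at high diversity}

Let $J_0=2000$ and $K\ge C_0n$, where $C_0\ge J_0+1$ is a large constant. We now condition on the objective of the current round as well. Since $d_l\le1/2$, we have $1-d_l\ge4^{-d_l}$. Theorem \ref{thm:ascent} implies, for every site $i$ and every set $U$ of sites,
\begin{equation}\label{eq:beta}
\beta_i\ge\prod_{l\ne i}(1-d_l)\ge4^{-V},\qquad\sum_{i\notin U}d_i\beta_i\ge\PP(D\cap U=\emptyset)-\PP(D=\emptyset).
\end{equation}
Define
\[
\psi(x)=\int_0^{x_+}\min\{1,y/J_0\}\,dy,\qquad\Phi=\sum_i\psi(x_i),\qquad\Psi=\sum_i(x_i)_+^2/L.
\]
Both one-site functions are nondecreasing and vanish on $(-\infty,0]$, so clipping cannot increase them. Since $\beta_i\ge0$, we get $\E[\Delta\Psi]\le V/L$.

Let $U=\{i:x_i<J_0+1\}$. By \eqref{eq:d}, $\sum_{i\in U}d_i\le4$. A site in $U$ contributes at most $d_i/(2J_0)$ to $\E[\Delta\Phi]$, and any other site contributes at most $-d_i\beta_i$. By \eqref{eq:beta},
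\begin{equation}\label{eq:high}
\E[\Delta\Phi]\le2/J_0-4^{-4}+e^{-V}\le-10^{-3}\qquad\text{if }V\ge7.
\end{equation}

\subsection{Switching between potentials}

Let $H=\Phi-\Psi$. Its $i$-th summand lies between $r_i/2-J_0/2$ and $r_i$. By \eqref{eq:d},
\[
K(V/4-1)\le H\le KV.
\]
Let $\omega$ vanish on $(-\infty,7K]$ and have slope $\min\{1,(y-7K)_+/K\}$ at $y$. Let $\pi\in[0,1]$ be its slope at $H$. Then $\pi=0$ if $V\le7$, and $\pi=1$ if $V\ge36$. Moreover,
\[
\Delta\omega(H)\le\pi\Delta H+(\Delta H)^2/(2K).
\]

Including the effect of clipping, write $\Delta H=\sum_{i\in D}(A_i+B_i\xi_i)$, where $A_i,B_i\in[-2,2]$ depend only on the state. Since $\xi=\pm e$, we have $\E[(\sum_{i\in D}B_i\xi_i)^2]\le4V$. If $r_i\ge J_0+1$, then $|A_i|=1/L$. The remaining sites satisfy $\sum d_i\le4$. Thus $\E[(\sum_{i\in D}A_i)^2]\le C$. As $V\ge1$, it follows that $\E[(\Delta H)^2]\le CV$. With \eqref{eq:high},
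\begin{equation}\label{eq:switch}
\E[\Delta(\Psi+\omega(H))]\le(1-\pi)\E[\Delta\Psi]+\pi\E[\Delta\Phi]+\frac{CV}K\le-10^{-3}\pi+\frac{CV}K.
\end{equation}

\subsection{Contraction at low diversity}

Let $\bar p=1-1/n$ and $z=\sum_i(1-p_i)$. Then $1\le z\le n$ and $V\le2z$. Define
\[
G=K\sum_i\big(p_i\ln(p_i/\bar p)-p_i+\bar p\big),\qquad P=G+\Psi+\omega(H).
\]
Each of the three terms of $P$ lies in $[0,Kz]$. The summand of $G$ is convex with its minimum at $\bar p$, so clipping cannot increase it. An unclipped step leaves the frequency at least $p_i/2$. Taylor's theorem gives
\[
\E[\Delta G]\le-\sum_id_i\beta_i\ln(\bar p/p_i)+2z/K.
\]
Adding \eqref{eq:switch}, we obtain
\begin{equation}\label{eq:P}
\E[\Delta P]\le-\sum_id_i\beta_i\ln(\bar p/p_i)-10^{-3}\pi+Cz/K,
\end{equation}
where $C$ does not depend on $C_0$.

Call a state \emph{good} if $V<36$ and all $p_i\ge1/2$. Consider a state that is not good. If $V\ge36$, the right side of \eqref{eq:P} is at most $-10^{-3}+C/C_0$. Otherwise, some number $k\ge1$ of sites have $p_i<1/2$, and $z\le k+V\le37k$. Each of these sites satisfies $d_i\ln(\bar p/p_i)\ge p_i\ln(\bar p/p_i)\ge\ln(n-1)/n$, and $\beta_i\ge4^{-36}$ by \eqref{eq:beta}. For large $C_0$, both cases give
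\[
\E[\Delta P]\le-c\min\Big\{1,\frac{z\ln n}n\Big\}\le-c\min\Big\{1,\frac{(K+P)\ln n}{4Kn}\Big\}.
\]

\subsection{Final bound}

Let $\Lambda=P+\frac{4Kn}{\ln n}\ln(1+P/K)$, so that $0\le\Lambda\le CnK$. It is a concave function of $P$ with slope $1+4Kn/((K+P)\ln n)$. Hence $\E[\Delta\Lambda]\le-c$ in every state that is not good. By optional stopping (additive drift \cite{hy}), a good state is reached within $O(nK)$ expected rounds after any history.

In a good state, $\prod_ip_i\ge4^{-z}\ge4^{-V}\ge4^{-36}$. So the next round samples the optimum with probability bounded below by a constant. Repeating the argument after each failure proves (b). \qed

\section{Proof of Theorem \ref{thm:ascent}}\label{app:ascent}

The difference $f(X)-f(Y)$ is an odd, strictly increasing function of $e\in\{\pm1\}^D$. Let $\sigma(e)\in\{-1,0,1\}$ be its sign. The set of ties is invariant under $e\mapsto-e$, so $a_i=\E[\sigma e_i]$.

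Fix $i_0\in D$, and put $\sigma^\pm=\sigma\pm e_{i_0}\one\{\sigma=0\}$. Both functions are odd and take values in $\{\pm1\}$. They are nondecreasing, because the difference is strictly increasing. Therefore $\E[\sigma^\pm e_i]$ equals the influence of coordinate $i$, that is, the probability that flipping $e_i$ changes $\sigma^\pm$. The Poincar\'e inequality \cite[Chapter 2]{od} states that the influences sum to at least the variance, which here is $1$. Averaging over $\sigma^+$ and $\sigma^-$ proves both inequalities.

For \BV{} and its permutations, $\sigma=e_\tau$, so the sum is exactly $1$. \qed

\section{Omitted proofs in Appendix \ref{app:bv}}

\subsection{Proof of Lemma \ref{lem:load}}\label{app:load}

Suppose that site $i$ is at distance $y\le1/2$ from one of the borders, that is, $y\in\{x_i,L-x_i\}$. Since $1\le K\le n/10$,
\begin{equation}\label{eq:near}
\frac{d_i}2(1-y)=\Big(\frac1n+\frac yK\Big)\Big(1-\frac1n-\frac yK\Big)(1-y)\ge b(1+10y)(1-1.1y)(1-y)\ge b.
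\end{equation}
The last inequality holds at $y=0$ and at $y=1/2$, and hence in between by log-concavity.

(a) If $x_i=L$, then by \eqref{eq:move} the potential decreases by at most $\varphi(L+1)-\varphi(L-1)\le2+2\ln2\le4$. Here $m_i=-25$, and we take $\alpha_i=0$.

Now let $x=x_i<L$. By \eqref{eq:move}, $\Delta\varphi(\hat x_i)\ge\varphi(x-\xi_i)-\varphi(x)=\mu-\alpha_i\xi_i$, where
\[
\alpha_i=\frac{\varphi(x+1)-\varphi(x-1)}2,\qquad\mu=\frac{\varphi(x+1)+\varphi(x-1)}2-\varphi(x).
\]
We have $0\le\alpha_i\le S$ and $\alpha_i+\mu\le S$. It therefore suffices to prove $\mu\ge m_i$. Let $\nu$ be the second derivative of $\varphi$ as a signed measure. It consists of a unit atom at $0$ and a density, and
\[
\mu=\frac12\int(1-|y-x|)_+\,\nu(dy).
\]
For a shallow site, $\nu$ is nonnegative on $[x-1,x+1]$. There are three cases.
\begin{itemize}
\item If $x\le1/2$, the atom gives $\mu\ge(1-x)/2$. By \eqref{eq:near}, $d_i\mu\ge b$.
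\item If $1/2<x\le J-1$, the density on $[x,x+1]$ is at least $20K/(n(x+2))$. Also $d_i\ge x/K$ by \eqref{eq:d}. Hence $d_i\mu\ge5x/(n(x+2))\ge b$.
\item If the site is deep, put $k=\max\{1,L-x\}$. The density on $[x-1,x+1]$ is at least $-20K/(nk)$, and $d_i\le4k/K$. Hence $d_i\mu\ge-40/n\ge-50b$.
\end{itemize}

(b) The sites in question have depth at least $L/8$. If $J^*=0$, then $S=1$ and $\varphi(L/8)=L/8$. Otherwise the slope of $\varphi$ is concave on $(0,L/2]$ and equals $S$ at $L/2$. It is thus at least $2Sy/L$ at $y\le L/2$, which gives $\varphi(L/8)\ge SL/64$. Since $L\ge K/2$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:shield}}\label{app:shield}

\paragraph{Blocks.}
Fix a constant $v_0\ge20$ such that
\begin{equation}\label{eq:v0}
\frac1{1100v^3}-e^{-v/2}\ge\frac3{v^4}\qquad\text{for all }v\ge v_0.
\end{equation}
Set $\kappa=1/(4000v_0)$ and $v_k=2^kv_0$. Let $k^*$ be the first index with $v_{k^*}\ge2\ln\ln n$. Divide a prefix of the sites into consecutive blocks $B_0,\dots,B_{k^*}$, with $|B_0|=n_0=\lceil0.8n\rceil$ and $|B_k|=\lceil n/v_k\rceil$ for $k\ge1$. Their total size $n_1$ is at most $0.9n$.

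For real $x$, put $r(x)=\min\{x,L-x\}$ and $\rho(x)=x(L-x)/L$. For $k\ge1$, let $J_k=24v_k^2$ and
\[
h_k(x)=\rho(x)-\frac{J_k}4\big(1-e^{-r(x)/J_k}\big).
\]
Define
\[
R_0=\sum_{i\in B_0}(1-b)^{n_0-i}\rho(x_i),\qquad R_k=\sum_{i\in B_k}h_k(x_i)\quad(k\ge1),\qquad V_k=\sum_{i\in B_k}d_i.
\]
For every $k\ge0$, each summand of $R_k$ is $1$-Lipschitz in $x_i$ and lies in $[r_i/6,r_i]$. By \eqref{eq:d},
\begin{equation}\label{eq:RV}
R_k/K\le V_k\le2+12R_k/K,\qquad\E[(\Delta R_k)^2]\le\E\big[|D\cap B_k|^2\big]\le V_k+V_k^2.
\end{equation}
Let $u_k=\one\{R_k<Kv_k\}$ and $u_{-1}=0$. Then
\begin{equation}\label{eq:miss}
\PP(D\cap B_k=\emptyset)\le e^{-V_k}\le e^{-v_k}+u_k.
\end{equation}

We claim that
\begin{equation}\label{eq:block}
R_k\le2Kv_k\quad\Longrightarrow\quad\E[\Delta R_k]\ge2v_k^{-4}-u_{k-1}.
\end{equation}
Under the hypothesis, $V_k\le26v_k$, and so $V_k/L\le v_k^{-4}$ for large $n$.

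\paragraph{The first block.}
Without clipping, the expected change of $\rho(x_i)$ is
\[
-d_i/L-d_i\beta_i(L-2x_i)/L.
\]
Clipping can only increase $\rho$. If $x_i\le1/2$, it adds at least $\frac{d_i}2(1+\beta_i)(1-x_i)\ge b(1+\beta_i)$ in expectation, by \eqref{eq:near}. If $L-x_i\le1/2$, it adds at least $b(1-\beta_i)$, and the second term in the display is nonnegative. Using $0\le\beta_i\le q_i$ and $d_i\ge2b$, we find in all cases that
\[
\E[\Delta\rho(x_i)]\ge-d_iq_i+b(1+q_i)-d_i/L-2b\,\one\{r_i>1/2\}.
\]
At most $2KV_0$ sites of $B_0$ have $r_i>1/2$. By \eqref{eq:tel},
\[
\E[\Delta R_0]\ge1-2(1-b)^{n_0}-4\kappa V_0-V_0/L\ge0.1-0.026-v_0^{-4}\ge2v_0^{-4}.
\]

\paragraph{The later blocks.}
The function $h_k$ is $1$-Lipschitz on $[-1,L+1]$. It vanishes at $0$ and $L$, and it is nonpositive on $[-1,0]\cup[L,L+1]$. So clipping can only increase it. The function $e^{-r(x)/J_k}$ is a maximum of two exponentials and hence convex. Where $r(x)\le J_k$, its second difference is at least $1/(eJ_k^2)$. Since $d_i\ge1/n$,
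\[
\E[\Delta h_k(x_i)]\ge\frac{\one\{r_i\le J_k\}}{8eJ_kn}-\frac{d_i}L-d_iq_i.
\]
We have $\sum_{i\in B_k}r_i\le6R_k\le12nv_k$. Hence at most $n/(2v_k)$ sites of $B_k$ have $r_i>J_k$, and at least $n/(2v_k)$ have $r_i\le J_k$. Also, by \eqref{eq:miss},
\[
\sum_{i\in B_k}d_iq_i=\PP(\tau\in B_k)\le e^{-v_k/2}+u_{k-1}.
\]
Summing over $B_k$ gives
\[
\E[\Delta R_k]\ge\frac1{1100v_k^3}-v_k^{-4}-e^{-v_k/2}-u_{k-1},
\]
and \eqref{eq:v0} proves \eqref{eq:block}.

\paragraph{Capping.}
Let $\omega_k(R)=R-R^2/(4Kv_k)$ for $0\le R\le2Kv_k$, and $\omega_k(R)=Kv_k$ for larger $R$. Put $W_k=\omega_k(R_k)$. The slope of $\omega_k$ at $R_k$ lies in $[u_k/2,1]$, and it vanishes if $R_k\ge2Kv_k$. This slope is $1/(2Kv_k)$-Lipschitz.

If $R_k\le4Kv_k$, then \eqref{eq:RV}, \eqref{eq:block} and Taylor's theorem give
\begin{equation}\label{eq:cap}
\E[\Delta W_k]\ge u_kv_k^{-4}-u_{k-1}-Cv_k/K,\qquad\E[(\Delta W_k)^2]\le Cv_k^2.
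\end{equation}
If $R_k>4Kv_k$, then $u_k=0$, and $W_k$ changes only when $|\Delta R_k|\ge R_k/2$. By \eqref{eq:RV} and Markov's inequality, this has probability at most $C/K^2$. The change is at most $Kv_k$, so \eqref{eq:cap} holds here too.

\paragraph{Combining the blocks.}
Let $\Omega_k=\prod_{l=k}^{k^*}v_l^4$, with $\Omega_{k^*+1}=1$, and set $W=\sum_{k=0}^{k^*}\Omega_kW_k$. We have $v_{k^*}\le4\ln\ln n$ and $k^*=O(\ln\ln\ln n)$, so $\Omega_0=(\ln n)^{o(1)}$. This gives the bounds on $W$ and on $\E[(\Delta W)^2]$. The drifts in \eqref{eq:cap} telescope:
\[
\E[\Delta W]\ge\sum_{k=0}^{k^*}(\Omega_{k+1}u_k-\Omega_ku_{k-1})-\frac{\ln n}K=u_{k^*}-\frac{\ln n}K.
\]
Finally, \eqref{eq:miss} gives $q_{n_1+1}\le u_{k^*}+1/\ln^2n$. Since $K>\sqrt n$, the lemma follows. \qed

\end{document}
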